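\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bt}{\beta}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}\par\nopagebreak\smallskip\noindent\ignorespaces}

\begin{document}

\title{Weak And Strong Confinement Of The Log-Gas At Every Temperature:
A Polynomial Approximation Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a log-gas with a fixed weight $\mu$ stays locally finite
as the number of levels tends to infinity. Let $\mu$ be any measure on the
line with finite moments whose support has a finite accumulation point. For
every $\bt>0$, the gas stays locally finite if and only if the polynomials
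are not dense in $L^\bt(\mu)$. For measures on $(0,\infty)$ whose support
reaches the origin we describe both alternatives. Without density, as for
the $q$-Laguerre ensemble, the lowest levels converge with no rescaling to a
law which determines $\mu$ up to a constant. The Laguerre hard edge
statistics occur if and only if the polynomials are dense and $\mu((0,t])$
varies regularly at $0$ with positive index; the scale is then given by the
$L^\bt$ Christoffel function. A single weight can pass from one alternative
to the other at any prescribed $\bt$.
\end{abstract}

\head{Introduction}
The lowest levels $x_1<x_2<\cdots$ of the Laguerre ensemble, with weight
$x^\alpha e^{-x}$, crowd against the origin as the number $N$ of levels
grows. The limiting probability $E_\bt(0,s)$ of finding none of them in
$(0,s/4N)$ was expressed through a Painlev\'e transcendent for $\bt=2$ by
Tracy and Widom \cite{TW}. Chen and Manning \cite{CM} derived its leading
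terms for large $s$ from Dyson's Coulomb fluid \cite{Dyson}. For all $\bt>0$
and $\alpha>-1$, Ram\'{\i}rez and Rider \cite{RR} proved that
\begin{equation}\label{RR}
(4Nx_1,4Nx_2,\dots)\longrightarrow X=(X_1,X_2,\dots),\qquad 0<X_1<X_2<\cdots,
\end{equation}
in finite-dimensional distributions, where the law of $X$ depends on
$\alpha$ and $\bt$. The tail of $X_1$ was found in \cite{RRZ}; see also
\cite{gap}. Chen and Manning closed by asking for the spacing distribution
of the $q$-Laguerre potential
\begin{equation}\label{qL}
u(x,q)=\sum_{n\ge0}\ln[1+(1-q)q^nx],\qquad 0<q<1,
\end{equation}
which grows only like $\ln^2x$.

Such potentials turned out to behave quite differently. At $\bt=2$ the level
density stays bounded as $N\to\infty$ and universality is lost. Muttalib,
Chen and Ismail \cite{MCI} trace this \emph{weak confinement} to the
indeterminacy of the moment problem. For power potentials the transition was
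studied heuristically and numerically in \cite{CE,CWK}, and rigorously at
$\bt=2$ by Claeys, Krasovsky and Minakov \cite{CKM}. On the determinate
side, Eichinger, Luki\'c and Woracek \cite{ELW} recently showed that Bessel
asymptotics of the Christoffel--Darboux kernel, with regularly varying
scale, are equivalent to regular variation of the measure at the edge. These
rigorous results rest on orthogonal polynomials. For general $\bt\ge1$,
Rider and Waters \cite{RW} proved hard edge universality for $N$-dependent
weights with a polynomial potential $V$ such that $V(x^2)$ is uniformly
convex. We know of no general criterion separating weak from strong
confinement when $\bt\ne2$.

In this paper we show that the criterion is Bernstein's problem of weighted
polynomial approximation, posed in $L^\bt$. Throughout, $\bt>0$, and $\mu$
is a positive measure on $\R$, independent of $N$, with finite moments and
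with a support that has a finite accumulation point. It need not have a
density. Our main result, Theorem~\ref{T1}, says that the gas stays locally
finite exactly when the polynomials are not dense in $L^\bt(\mu)$. The other
results concern a hard edge, by which we mean the assumption
\begin{equation}\tag{H}
\mu\ \text{is carried by }(0,\infty),\qquad U(t):=\mu((0,t])>0\ \text{ for all }t>0.
\end{equation}
Under (H), Theorem~\ref{T2} constructs the weakly confined limit,
Theorem~\ref{T3} characterises the measures attracted to $X$, and
Theorem~\ref{T4} finds their scale. Theorem~\ref{T5} shows that the moment
problem gives the wrong criterion for every $\bt\ne2$.

Put $D(x)=\prod_{i<j}(x_j-x_i)_+^\bt$. The ensemble of $N$ ordered levels is
\[
\PP_N[\mu]=\frac{D\,\mu^{\otimes N}}{Z_N[\mu]},\qquad
Z_N[\mu]=\int D\,d\mu^{\otimes N},
\]
and we write $\PP,\EE$ when $N$ and $\mu$ are understood. For a
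configuration $y$ let $p_y(t)=\prod_i(t-y_i)$. Let $\hat x_j$ be $x$ with
$x_j$ removed. Summing over the position of one level among the others
gives, for $F\ge0$,
\begin{equation}\label{one}
\EE\sum_jF(x_j,\hat x_j)=\frac1{Z_N}\iint F(t,y)|p_y(t)|^\bt D(y)\,
d\mu(t)\,d\mu^{\otimes(N-1)}(y).
\end{equation}
For $g\ge0$ and complex $z$ define
\[
\rho_N^g(z)=\frac1{Z_N}\int g(y)|p_y(z)|^\bt D(y)\,d\mu^{\otimes(N-1)}(y),
\qquad \rho_N=\rho_N^1 .
\]
By Eq.~(\ref{one}), $\rho_N$ is the level density with respect to $\mu$. Our
method is to use the levels as interpolation nodes. Let
$\ell_j(z)=p_{\hat x_j}(z)/p_{\hat x_j}(x_j)$ be their Lagrange polynomials.
In Eq.~(\ref{one}) the denominator of $|\ell_j|^\bt$ cancels the repulsion,
so that for $f,g\ge0$
\begin{equation}\label{key}
\EE\sum_jf(x_j)\,g(\hat x_j)\,|\ell_j(z)|^\bt\le\rho_N^g(z)\int f\,d\mu .
\end{equation}
Below, $c$ and $C$ are positive constants independent of $N$, which may
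change from line to line. Polynomials have complex coefficients. For $\bt<1$
the distance in $L^\bt(\mu)$ is $\int|f-g|^\bt d\mu$.

\head{The Confinement Criterion}
Let $T=\sum_j(1+x_j^2)^{-1}$.

\begin{theorem}\label{T1}
Let $\bt>0$, and let $\mu$ be a measure on $\R$ with finite moments whose
support has a finite accumulation point.

{\rm(a)} If the polynomials are not dense in $L^\bt(\mu)$, then on each
compact subset of $\mathbb C$ we have $c\le\rho_N\le C$ for all $N$.
Moreover $\sup_N\EE e^{\bt T/4}<\infty$.

{\rm(b)} If they are dense, then the number of levels in any open interval
containing an accumulation point of the support tends to infinity in
probability.
\end{theorem}

We need a lemma in the manner of M.~Riesz and Mergelyan
\cite{Akhiezer,Koosis}. The proof is included in order to cover $\bt<1$. For
$k\in\mathbb Z$ put $\mu_k=(1+t^2)^{k\bt/2}\mu$, and consider the statement
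\begin{equation}\tag{B$_k$}
|P(\ii)|^\bt\le C\int|P|^\bt d\mu_k\quad\text{for all polynomials }P.
\end{equation}

\begin{lemma}\label{L1}
For any $k,k'$, {\rm(B$_k$)} holds if and only if the polynomials are not
dense in $L^\bt(\mu_{k'})$. In that case $\ii$ may be replaced by any
$z\in\mathbb C$, with $C$ uniform on compact sets.
\end{lemma}

\begin{proof}
Writing $P=1-(t-\ii)R$, we see that (B$_{k-1}$) fails exactly when
$1/(t-\ii)$ lies in the closure of the polynomials in $L^\bt(\mu_k)$. If it
does, so does $1/(t+\ii)$. By division with remainder the closure is then
stable under multiplication by $1/(t\pm\ii)$, and by the Stone--Weierstrass
theorem it is the whole space. Thus (B$_{k-1}$) is equivalent to non-density
in $L^\bt(\mu_k)$.

Assume (B$_k$) and let $\int|P|^\bt d\mu_k\le1$. Take a polynomial $Q$ with
$|Q|^2=1+|P|^2$ on $\R$ and all zeros in the lower half-plane. Then
$|Q(\ii)|\le C$. In the upper half-plane $|Q|$ increases along vertical
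lines, $\ln|Q|$ is a non-negative harmonic function, and $|P|\le|Q|$ by the
maximum principle. Harnack's inequality therefore bounds $|P|$ on compact
subsets of the closed upper half-plane. Conjugation gives the lower
half-plane.

Clearly (B$_k$) implies (B$_{k+1}$). Suppose that (B$_k$) holds and
(B$_{k-1}$) fails. Then some polynomials $R_n$ tend to $1/(t-\ii)$ in
$L^\bt(\mu_k)$. By the bound just proved, a subsequence tends locally
uniformly to an entire function $R$. The identity $(t-\ii)R(t)=1$ holds on
the support, hence everywhere, which is absurd at $t=\ii$. So all the
statements (B$_k$) are equivalent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
If $\deg P<N$, Lagrange's formula gives
$|P(z)|\le T\max_j(1+x_j^2)|P(x_j)\ell_j(z)|$. Hence
\begin{equation}\label{lag}
|P(z)|^\bt\le T^\bt\sum_j(1+x_j^2)^\bt|P(x_j)\ell_j(z)|^\bt .
\end{equation}

(a) Choose $k$ with $\mu_k\le(1+t^2)^{-1}\mu$. Applying Lemma~\ref{L1} to
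$p_y$ and integrating over $y$, we get on compact sets
\begin{equation}\label{up}
\rho_N(z)\le C\int\frac{\rho_N(t)}{1+t^2}\,d\mu(t)=C\,\EE T .
\end{equation}
Since $t^2/(1+t^2)\le e^{-1/(1+t^2)}$, we have
$|\ell_j(0)|\le e^{-(T-1)/2}|\ell_j(\ii)|$. Insert this in Eq.~(\ref{lag})
with $P=1$, $z=0$, and use Eqs.~(\ref{key}) and (\ref{up}):
\[
c\,\EE e^{\bt T/4}\le\EE\big[T^{-\bt}e^{\bt(T-1)/2}\big]
\le\rho_N(\ii)\,\mu_2(\R)\le C\,\EE T .
\]
By Jensen's inequality $\EE T$ is bounded. Hence so are $\EE e^{\bt T/4}$
and, locally, $\rho_N$. Finally, Eqs.~(\ref{lag}) and (\ref{key}) with $P=1$
give $\rho_N(z)\mu_2(\R)\ge\EE[T^{-\bt}]\ge(\EE T)^{-\bt}$.

(b) We may take the interval $I$ bounded. We first show that $T\to\infty$ in
probability. Fix $L$ and $m$, and choose disjoint sets
$A_1,\dots,A_m\subset I$ of positive measure. By Lemma~\ref{L1} the
polynomials are dense in $L^\bt(\mu_2)$, so there are polynomials $P_r$ with
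\[
\int_{A_r}|P_r|^\bt d\mu_2\ge\frac12\int|P_r|^\bt d\mu_2>0 .
\]
Let $g(y)$ be the indicator of $T(y)\le L$. For large $N$,
Eqs.~(\ref{lag}) and (\ref{key}) give
\[
|P_r(z)|^\bt\,\PP(T\le L)\le L^\bt\rho_N^g(z)\int|P_r|^\bt d\mu_2 .
\]
Integrate over $z\in A_r$ against $\mu_2$ and sum over $r$. By
Eq.~(\ref{one}),
\[
\frac m2\,\PP(T\le L)\le L^\bt\int_I\rho_N^g\,d\mu_2
\le C_IL^\bt\,\EE\sum_j\frac{g(\hat x_j)}{1+x_j^2}\le C_IL^\bt(L+1).
\]
As $m$ is arbitrary, $\PP(T\le L)\to0$.

Next fix $n$, and let $\mathcal A$ be the event that at most $n$ levels lie
in $I$. Choose $[a,b]\subset I$ and a compact interval $J\subset(a,b)$
containing infinitely many points of the support. On $\mathcal A$ write
$p_x=QR$, where the monic factor $Q$ carries the zeros in $I$. On $[a,b]$ we
have $(\ln|R|)''\le-c(T-n)_+$. Hence $|R|\ge ce^{cT}|R(t_*)|$ on $J$, where
$t_*\in\{a,b\}$ is the endpoint at which $|R|$ is smaller.

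By compactness, every monic $\tilde Q$ of degree at most $n$ with zeros in
$\bar I$ satisfies $\int_J|\tilde Q|^\bt d\mu\ge c|\tilde Q(t_*)|^\bt$. Also
$|t-x_j|\le C|t_*-x_j|$ for $t\in J$ and $x_j\notin I$. Therefore, whether
or not $x_j$ lies in $I$,
\[
\int_J|\ell_j|^\bt d\mu\ge ce^{cT}|\ell_j(t_*)|^\bt\quad\text{on }\mathcal A .
\]
Use Eq.~(\ref{lag}) with $P=1$, $z=t_*$, and then Eq.~(\ref{key}), with
$g(y)$ now the indicator that $y$ has at most $n$ points in $I$. This gives
\[
c\,\EE\big[T^{-\bt}e^{cT}1_{\mathcal A}\big]\le\mu_2(\R)\int_J\rho_N^g\,d\mu
\le(n+1)\,\mu_2(\R).
\]
Since $T\to\infty$ in probability, $\PP(\mathcal A)\to0$.
\end{proof}

For our class of measures, density in $L^2(\mu)$ is equivalent to
determinacy of the Hamburger moment problem, by M.~Riesz's theorem
\cite{Akhiezer}. At $\bt=2$ we thus recover the picture of \cite{MCI}.

\head{Comparison of Ensembles}
From now on all measures are carried by $(0,\infty)$. We write $\preceq$ for
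coordinatewise stochastic order. The tool is Holley's inequality, in the form
of \cite{Preston,KR}: if probability densities $f_1,f_2$ with respect to a
product of $\sigma$-finite measures on $\R$ satisfy
$f_1(x\wedge y)f_2(x\vee y)\ge f_1(x)f_2(y)$, then $f_1\preceq f_2$. Its use
for eigenvalue densities is classical \cite{KR}.

Write $g\prec h$ if $g(t)h(t')\ge g(t')h(t)$ whenever $t<t'$. This relation
is preserved by products. It holds if $g/w$ is non-increasing and $h/w$ is
non-decreasing for some $w>0$. Also $(1-t/a)_+^\bt\prec(1-t/b)_+^\bt$ for
$a\le b$. For $z>0$ put
\[
S(z)=\sum_j\frac z{x_j+z}.
\]

\begin{lemma}\label{L2}
The following hold whenever the ensembles involved are defined.

{\rm(a)} If $g\prec h$, then $\PP_n[g\nu]\preceq\PP_n[h\nu]$.

{\rm(b)} If $x\sim\PP_n[\nu]$ and $x'\sim\PP_{n+1}[\nu]$, then
$(x'_1,\dots,x'_n)\preceq x\preceq(x'_2,\dots,x'_{n+1})$.

{\rm(c)} Under $\PP_n[\nu]$,
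$\EE e^{\theta(S(z)-\EE S(z))}\le e^{|\theta|}$ for $|\theta|\le4\bt$. In
particular ${\rm Var}\,S(z)\le2e^\bt/\bt^2$.
\end{lemma}

\begin{proof}
(a) Each factor $(x_j-x_i)_+^\bt$ is totally positive of order two, so
$D(x\wedge y)D(x\vee y)\ge D(x)D(y)$. Holley's inequality applies.

(b) Conditioning on $x'_{n+1}=b$ multiplies the weight of the other levels
by $(b-t)_+^\bt$. Conditioning on $x'_1=a$ multiplies it by $(t-a)_+^\bt$.
Apply (a).

(c) Let $f(t)=z/(t+z)$ and $w=e^{-\theta f}$, with $0\le\theta\le4\bt$. Then
$w$ is non-decreasing and $wt^{-\bt}$ is non-increasing. Let
$x\sim\PP_n[\nu]$ and $x'\sim\PP_n[w\nu]$. By (a), $x\preceq x'$. Since
$(b-t)_+^\bt w\prec(t-a)_+^\bt$ for all $a,b>0$, conditioning on $x'_n$ and
$x_1$ also gives $(x'_1,\dots,x'_{n-1})\preceq(x_2,\dots,x_n)$. So the two
means of $S(z)$ differ by at most $1$. The same holds with
$e^{\theta f}\nu$ in place of $\nu$. The mean of $S(z)$ under
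$\PP_n[e^{\theta f}\nu]$ is the derivative of $\ln\EE e^{\theta S(z)}$, and
integration in $\theta$ gives the claim.
\end{proof}

To take limits we must keep track of the force exerted by levels which
escape to infinity. Let $\Omega$ consist of the pairs $(x,\gamma)$ with
$0\le x_1\le x_2\le\dots\le\infty$, $\gamma\ge0$ and $\Sigma_0<\infty$,
where
\[
\Sigma_k=\gamma+\sum_{j>k}\frac1{1+x_j}.
\]
Convergence in $\Omega$ means convergence of each $x_j$ and of $\Sigma_0$.
The space is Polish and the sets $\{\Sigma_0\le L\}$ are compact. A finite
configuration is given $\gamma=0$ and $x_j=\infty$ for $j>N$. On $\Omega$ put
\[
S(z)=\gamma z+\sum_j\frac z{x_j+z},\qquad
\Phi_k(t)=e^{-\bt\gamma t}\prod_{j>k}(1-t/x_j)_+^\bt .
\]
Since $1/(1+x_j)\le\Sigma_0/j$, sums of terms of order $(1+x_j)^{-2}$ have
uniformly small tails. Hence $S(z)$ is continuous, and $\Phi_k(t)$ is
jointly continuous where $x_{k+1}>0$.

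Let $0<\nu((0,t])<\infty$ for all $t>0$. A \emph{Gibbs state} for $\nu$ is a
random element of $\Omega$, with all $x_j$ finite and $0<x_1<x_2<\cdots$,
such that for each $k$ the law of $(x_1,\dots,x_k)$ given $\gamma$ and
$(x_j)_{j>k}$ is $\PP_k[\Phi_k\nu]$. This is a hard edge form of the DLR
equations of \cite{DHLM}.

\begin{lemma}\label{L3}
{\rm(a)} Let $\nu_N$ satisfy {\rm(H)} and tend to $\nu$ vaguely on
$[0,\infty)$. Any limit point of $\PP_N[\nu_N]$ on $\Omega$ under which all
$x_j$ are finite is a Gibbs state for $\nu$.

{\rm(b)} If a law with $\gamma=0$ is a Gibbs state for both $\nu$ and
$\nu'$, then $\nu$ and $\nu'$ are proportional.
\end{lemma}

\begin{proof}
(a) At finite $N$ the conditional law is $\PP_k[\Phi_k\nu_N]$. If points of
$\Omega$ tend to one with $0<x_{k+1}<\infty$, their functions $\Phi_k$
converge uniformly and eventually have supports in one compact set. The
limiting normalisation is positive, so
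$\PP_k[\Phi_k\nu_N]\to\PP_k[\Phi_k\nu]$ weakly. Test the conditional law
against bounded continuous functions of $(\Sigma_k,x_{k+1},x_{k+2},\dots)$
which vanish for small $x_{k+1}$. In the limit we obtain the Gibbs property
on $\{x_{k+1}>0\}$, and thus $0<x_1<\dots<x_k$ on this event. As
$x_j\to\infty$, these events exhaust the space. So each of them has
probability one.

(b) Given $R$, there are $k\ge2$ and a configuration with $x_{k+1}>R$ for
which $\PP_k[\Phi_k\nu]=\PP_k[\Phi_k\nu']$. Hence $\nu^{\otimes k}$ and
$\nu'^{\otimes k}$ are proportional on $\{t_1<\dots<t_k\le R\}$. Integrating
over $t_1<\dots<t_{k-1}<\epsilon$ shows that $\nu$ and $\nu'$ are
proportional on $[\epsilon,R]$. Let $\epsilon\to0$ and $R\to\infty$.
\end{proof}

\head{Level Spacing Under Weak Confinement}
At a hard edge the tightness in Theorem~\ref{T1}(a) improves to convergence,
and the limit remembers the whole weight.

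\begin{theorem}\label{T2}
Assume {\rm(H)}, and that the polynomials are not dense in $L^\bt(\mu)$.
There is a Gibbs state $x^\infty$ for $\mu$, with $\gamma=0$, such that for
every $k$ the law of $(x_1,\dots,x_k)$ tends in total variation to that of
$(x_1^\infty,\dots,x_k^\infty)$. The probability that $(0,s)$ contains no
level decreases to its limit as $N\to\infty$. Two such measures have the
same limit only if they are proportional.
\end{theorem}

\begin{proof}
We have $|\ell_j(0)|\le e^{1-S(1)}|\ell_j(-1)|$ and $T\le2S(1)$. As before,
Eqs.~(\ref{lag}) and (\ref{key}) give
$\EE e^{\bt S(1)/2}\le C\rho_N(-1)$, which is bounded by Theorem~\ref{T1}.

By Lemma~\ref{L2}(b) and Strassen's coupling theorem, all the ensembles can
be realised on one probability space so that each $x_j$ decreases with $N$.
Call its limit $x_j^\infty$. Then $S(1)$ increases to
$\sum_j1/(1+x_j^\infty)$, which has finite mean. So the configurations
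converge almost surely in $\Omega$ to $(x^\infty,0)$. This is a Gibbs state
by Lemma~\ref{L3}(a).

In this coupling the functions $\Phi_k\le1$ converge pointwise. By dominated
convergence, $\PP_k[\Phi_k\mu]$ converges in total variation almost surely.
Taking expectations gives the asserted convergence. The last statement is
Lemma~\ref{L3}(b).
\end{proof}

Kre\u{\i}n's classical argument shows that the theorem applies for every
$\bt$ if (H) holds and $d\mu\ge e^{-u}dt$ on $[1,\infty)$, with $u\ge0$
locally bounded and $\int_1^\infty u(t)t^{-3/2}dt<\infty$. Indeed, let
$\omega(t)\asymp t^{-1}(t-1)^{-1/2}$ be the density of harmonic measure of
$\mathbb C\setminus[1,\infty)$ at $\ii$. Subharmonicity and Jensen's
inequality give
\[
|P(\ii)|^\bt\le\exp\Big(\int_1^\infty(u+\ln\omega)\,\omega\,dt\Big)
\int_1^\infty|P|^\bt e^{-u}dt,
\]
which implies (B$_0$). In particular, the spacing distribution of the
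$q$-Laguerre potential (\ref{qL}) exists at $N=\infty$, with no rescaling,
at every temperature.

\head{Level Spacing Under Strong Confinement}
We now identify the measures whose lowest levels behave like those of the
Laguerre ensemble.

\begin{theorem}\label{T3}
Assume {\rm(H)}, let $\bt>0$ and $\alpha>-1$, and let $X$ be as in
Eq.~{\rm(\ref{RR})}. The following are equivalent.

{\rm(i)} For some $s_N>0$, $(x_j/s_N)_{j\ge1}\to X$ in finite-dimensional
distributions.

{\rm(ii)} The polynomials are dense in $L^\bt(\mu)$, and
$U(rt)/U(t)\to r^{\alpha+1}$ as $t\to0$, for every $r>0$.
\end{theorem}

The idea of deducing universality from uniqueness of Gibbs measures is due
to Bourgade, Erd\H os and Yau \cite{BEY}. Step 2 below is a loop equation
\cite{Johansson}; the same test function appears in \cite{gap}. For recent
characterisations of limit processes by their loop equations see
\cite{loop} and its references. Here only the first equation is needed.

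\begin{proof}[Proof that {\rm(ii)} implies {\rm(i)}]
For $N\ge2$ define $\sigma_N$ by $\EE S(\sigma_N)=1$. Theorem~\ref{T1}(b)
shows that $\sigma_N\to0$. Measure the levels in units of $\sigma_N$. The
weight becomes $\nu_N=\mu(\sigma_N\,\cdot)/U(\sigma_N)$, which tends vaguely
to $(\alpha+1)t^\alpha dt$. Since $U(2t)\le CU(t)$ for all $t$, we also have
$\nu_N((0,t])\le Ct^C$ for $t\ge1$.

Now $\EE\Sigma_0=1$, so the laws are tight on $\Omega$. Let $(x,\gamma)$ be
a limit point. By Lemma~\ref{L2}(c) all moments of $S(z)$ converge. Thus in
the limit $\EE S(1)=1$, and ${\rm Var}\,S(z)$ is bounded in $z$.

\emph{Step 1: all $x_k$ are finite.} Fix $k\ge1$. At finite $N$, if
$\Sigma_k>\epsilon$ then $\Phi_k\prec e^{-\bt\epsilon t}$. The first $k$
levels are then conditionally dominated by
$\PP_k[e^{-\bt\epsilon t}\nu_N]$, and these laws are tight. Hence in the
limit $\Sigma_k>0$ implies $x_k<\infty$.

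If instead $\Sigma_k<\epsilon\le1/2$, then $2^{-\bt}\le\Phi_k\le1$ on
$(0,1/(4\epsilon)]$. Therefore
\[
\PP(x_k<R,\ \Sigma_k<\epsilon)\le
2^{k\bt}\frac{Z_k[1_{(0,R]}\nu_N]}{Z_k[1_{(0,1/(4\epsilon)]}\nu_N]}
\longrightarrow2^{k\bt}(4\epsilon R)^{k(\alpha+1)+\bt k(k-1)/2}.
\]
Hence in the limit $\Sigma_k=0$ implies $x_k=\infty$, that is,
$\Sigma_{k-1}=0$.

It follows that all $x_k$ are finite on $\{\Sigma_0>0\}$. This event has
positive probability, so $\EE S(z)\to\infty$ as $z\to\infty$. On its
complement $S(z)=0$, and Chebyshev's inequality shows that the complement is
null. By Lemma~\ref{L3}(a) the limit is a Gibbs state for $t^\alpha dt$.

\emph{Step 2: growth of the levels.} Let $v\in C^1[0,\infty)$ satisfy
$v(0)=0$, $|v|\le C/(1+t)$ and $|v'|\le C/(1+t)^2$. Put
\[
W=\sum_j\Big[v'(x_j)+\alpha\frac{v(x_j)}{x_j}-\bt\gamma v(x_j)\Big]
+\bt\sum_{i<j}\frac{v(x_i)-v(x_j)}{x_i-x_j}.
\]
The absolute values of the terms add up to at most
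$C(\Sigma_0+\Sigma_0^2)$. We claim that $\EE W=0$. Suppose first that $v$ is
supported in $[0,R]$. On $\{x_{k+1}>R\}$, move the first $k$ levels along
the flow of $v$. This preserves their domain, and $W$ is the logarithmic
derivative of the conditional density times the Jacobian. So $W$ has
conditional mean zero there. Let $k\to\infty$. A smooth cutoff and dominated
convergence give the general case.

Take $v=t/(t+z)-t/(t+1)$. Then $W=Q(z)-Q(1)$, where
\[
zQ(z)=\frac\bt2S_1^2+\alpha S_1+\Big(1-\frac\bt2\Big)S_2+\bt\gamma zS_1,
\qquad S_m=\sum_j\Big(\frac z{x_j+z}\Big)^m .
\]
Thus $\EE Q(z)$ is a constant $c_0$. As $0\le S_2\le S_1$, the sum of the
first three terms is bounded below. So $\EE[\gamma S_1]$ stays bounded as
$z\to\infty$. But $S_1\uparrow\infty$, and hence $\gamma=0$. We are left
with
\[
\frac\bt2\,(\EE S(z))^2=c_0z+O(1+\EE S(z)).
\]
Since $\EE S(z)\to\infty$, we conclude that $c_0>0$ and
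$\EE S(z)\sim\sqrt{2c_0z/\bt}$.

The variance bound, the Borel--Cantelli lemma along $z=n^2$, and
monotonicity in $z$ give $S(z)\sim\sqrt{2c_0z/\bt}$ almost surely.
Karamata's Tauberian theorem for Stieltjes transforms
\cite[Theorem 1.7.4]{BGT} says that $S(z)\sim a\sqrt z$ implies
$\#\{x_j\le t\}\sim2a\sqrt t/\pi$. Thus
\begin{equation}\label{lln}
x_j\sim\frac{\pi^2\bt}{8c_0}\,j^2\quad\text{almost surely.}
\end{equation}

\emph{Step 3: uniqueness.} Take two independent limit points $x,x'$, which
may come from different measures satisfying (ii). A dilation of a Gibbs
state for $t^\alpha dt$ is again one. Dilate $x'$ so that the constants in
Eq.~(\ref{lln}) agree, and let $r>1$. The event that $x_j\le rx'_j$ for all
$j>k$ has probability tending to $1$ as $k\to\infty$. On this event
Lemma~\ref{L2}(a) orders the conditional laws of the first $k$ levels. Hence
$x\preceq rx'$. Letting $r\downarrow1$ and exchanging the roles, we find
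that $x$ and $x'$ have the same law.

The condition $\EE S(1)=1$ fixes the dilation. So the whole sequence
converges in $\Omega$, to a law depending only on $\alpha$ and $\bt$. The
Laguerre weight satisfies (ii), by Eq.~(\ref{RR}) and Theorem~\ref{T1}(a).
By convergence of types the limit is a dilation of $X$. This proves (i),
with $s_N$ a constant multiple of $\sigma_N$.
\end{proof}

The proof shows that $X$ is a Gibbs state for $t^\alpha dt$, and that
$x/s_N\to(X,0)$ in $\Omega$. To find $c_0$ for $X$, integrate by parts with
$v=t/(t+1)$ in $\PP_N[t^\alpha e^{-t/4N}dt]$. This gives
$\EE Q(1)=(N-\EE S(1))/4N\to1/4$. Therefore
\begin{equation}\label{tau}
X_j\sim(\pi j/\tau)^2\ \text{ almost surely},\qquad\tau:=\sqrt{2/\bt}.
\end{equation}
For the converse we use a lemma about the lowest level alone.

\begin{lemma}\label{L4}
Assume {\rm(H)}. Let $s_N\to0$ and $s_{N+1}/s_N\to1$. Suppose that $x_1/s_N$
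converges to a law on $(0,\infty)$ whose distribution function $G$ is
positive on $(0,\infty)$. Then $U$ varies regularly at $0$ with some index
$\eta>0$, and
\[
\lim_{N\to\infty}\rho_N(0)U(s_N)=\lim_{t\to0}G(t)/t^\eta\in(0,\infty).
\]
\end{lemma}

\begin{proof}
Let $s\to0$ and $N\to\infty$ in any manner with $s_N/s\to1$. By hypothesis
every small $s$ can be paired with such an $N$. Put $M=\EE S(s)$ and
$\psi(t)=\EE\prod_j(1-ts/x_j)_+^\bt$.

The density of $x_1$ with respect to $\mu$ at the point $ts$ is $\rho_N(0)$
times the mean of $\prod_j(1-ts/y_j)_+^\bt$ under $\PP_{N-1}[x^\bt\mu]$. By
Lemma~\ref{L2}(a,b) this mean is at least $\psi(t)$. Hence
\begin{equation}\label{sand}
\psi(t)\,\rho_N(0)U(ts)\le\PP(x_1\le ts)\le\rho_N(0)U(ts).
\end{equation}

We show that $M$ is bounded. Choose $0<a<b<b'$ with $b-a\le1$ such that the
limit law charges $(b,b')$. Put $h(s)=\ln[U(b's)/U(as)]$. Given the other
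levels, $x_1$ has law proportional to $\Phi_1\mu$, and
$\Phi_1(bs)\le\Phi_1(as)\exp(-\bt(b-a)\sum_{j\ge2}s/x_j)$. So
\[
\PP(bs<x_1<b's)\le e^{h(s)}\,\EE e^{-\bt(b-a)(S(s)-1)} .
\]
By Lemma~\ref{L2}(c), $M\le C_1(1+h(s))$ for small $s$.

Choose $d>0$ with $\PP(x_1>ds)\ge1/2$ for small $s$. The event
$\{x_1>ds,\ S(s)\le4M\}$ has probability at least $1/4$. It follows that
$\psi(t)\ge\frac14e^{-C_2tM}$ for $t\le d/2$, with $C_2=8\bt(1+1/d)$. Fix
$r<1$ with $b'r\le d/2$ and $C_1C_2b'r\le1/2$. By Eq.~(\ref{sand}), for all
$s$ below some $s_0$,
\[
h(rs)\le-\ln\psi(b'r)-\ln\PP(x_1\le ars)\le C+\tfrac12h(s).
\]
As $h$ is bounded on $[rs_0,s_0]$, it is bounded on $(0,s_0]$. Hence $M$ is
bounded.

Consequently $\sum_js/x_j\le(1+s/x_1)S(s)$ is tight. So
$\liminf\psi(t)\ge1-\epsilon(t)$, where $\epsilon(t)\to0$ as $t\to0$. Now let
$0<r<1$ be arbitrary, and let $t$ and $rt$ be small continuity points of $G$.
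By Eq.~(\ref{sand}), all limit points of $U(ru)/U(u)$ as $u\to0$ lie between
the two numbers $(1-\epsilon(t))^{\pm1}G(rt)/G(t)$. The limit therefore
exists and is positive. Being monotone and multiplicative in $r$, it equals
$r^\eta$ with $\eta\ge0$. If $\eta=0$, then $G(rt)\ge(1-\epsilon(t))G(t)$
for arbitrarily small $r$, contrary to $G(0+)=0$. The last assertion follows
from Eq.~(\ref{sand}) with $s=s_N$, on letting $N\to\infty$ and then
$t\to0$.
\end{proof}

\begin{proof}[Proof that {\rm(i)} implies {\rm(ii)}]
Suppose that the polynomials are not dense. By Theorem~\ref{T2} and
convergence of types, $x^\infty$ is a dilation of $X$. Lemma~\ref{L3}(b)
then makes the finite measure $\mu$ proportional to $t^\alpha dt$, which is
impossible. So they are dense, and $s_N\to0$ by Theorem~\ref{T1}(b).

If $r\in[0,\infty]$ is a limit point of $s_{N+1}/s_N$, Lemma~\ref{L2}(b)
gives $rX_k\preceq X_k\preceq rX_{k+1}$ for all $k$. By Eq.~(\ref{tau}),
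$r=1$. The function $G(t)=\PP(X_1\le t)$ is positive by the Gibbs property,
so Lemma~\ref{L4} applies. It applies to the Laguerre weight with the same
$G$, and $G$ determines $\eta$. Hence $\eta=\alpha+1$.
\end{proof}

For every measure satisfying (ii), the probability that $(0,ss_N)$ is empty
thus tends to the Laguerre function $E_\bt(0,s)=\PP(X_1\ge s)$. In our units
the result of \cite{RRZ} reads
\[
E_\bt(0,s)\sim C\,s^{-\alpha(\alpha+1-\bt/2)/(2\bt)}\,
e^{-s/4+\alpha\sqrt{2s/\bt}},\qquad s\to\infty,
\]
which agrees with \cite{TW,CM} at $\bt=2$.

An exponential moment on the line implies density of the polynomials in
every $L^\bt$ \cite{BC,deJeu}. After the substitution $t=y^2$, so does
$\int e^{\epsilon\sqrt t}d\mu<\infty$ on the half-line. Together with
Kre\u{\i}n's condition, this shows that the weight $t^\alpha\exp(-t^a)$,
$a>0$, has the Laguerre hard edge statistics exactly when $a\ge1/2$,
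whatever $\bt$ is. This is the threshold expected in \cite{CE}.

\head{The Hard Edge Scale}
The approximation problem which decides the phase also gives the scale. The
$L^\bt$ Christoffel function at the edge is
\[
\lambda_N=\min\Big\{\int|P|^\bt d\mu:\ \deg P<N,\ P(0)=1\Big\}.
\]
Let $d\nu=(\alpha+1)t^\alpha dt$. Let $\Lambda$ be the infimum of
$\int_0^\infty|F|^\bt d\nu$ over entire functions $F$ with $F(0)=1$ and
$\ln|F(z)|\le(\tau+o(1))\sqrt{|z|}$ as $z\to\infty$. It is finite, as one
sees from high powers of $\sin(\epsilon\sqrt z)/(\epsilon\sqrt z)$.

\begin{theorem}\label{T4}
Assume {\rm(H)} and the equivalent conditions of Theorem~\ref{T3}. Then
$\Lambda>0$, and
\[
\frac{\lambda_N}{U(s_N)}\to\Lambda,\qquad
\rho_N(0)\,U(s_N)\to
\frac{(\bt/8)^{\alpha+1}\,\Gamma(\bt/2)}{\Gamma(\alpha+2)\,\Gamma(\alpha+1+\bt/2)}.
\]
If $\bt>1$ and $P_N$ attains $\lambda_N$, then $P_N(s_Nz)$ tends locally
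uniformly to the unique function attaining $\Lambda$.
\end{theorem}

Since $U$ varies regularly with positive index, either relation determines
$s_N$ up to a factor $1+o(1)$.

\begin{proof}
By Lemma~\ref{L4} the second limit exists and does not depend on $\mu$. For
the Laguerre weight, Selberg's integral \cite{Forrester} gives
$Z_N=\prod_{j=0}^{N-1}\Gamma(\alpha+1+j\bt/2)\Gamma((j+1)\bt/2)/\Gamma(\bt/2)$.
Hence
\[
\rho_N(0)=\frac{Z_{N-1}[t^\bt\mu]}{Z_N[\mu]}
=\frac{\Gamma(\bt/2)\,\Gamma(\alpha+1+N\bt/2)}
{\Gamma(\alpha+1)\,\Gamma(\alpha+1+\bt/2)\,\Gamma(N\bt/2)},
\]
and $s_N=1/4N$ gives the stated value.

For the first limit, measure the levels in units of $s_N$. The weight is
$\nu_N=\mu(s_N\,\cdot)/U(s_N)\to\nu$. Put $B_N(z)=\prod_j(1-z/x_j)$.

We shall twice use the following consequence of Skorokhod's representation.
Let $Y_N$ be a tight sequence of functions of the configuration. Then every
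subsequence has a further subsequence along which we can choose non-random
configurations $x^{(N)}$ such that $Y_N$ is bounded and $x^{(N)}\to(x,0)$ in
$\Omega$, with $x_1>0$ and $x_j\sim(\pi j/\tau)^2$.

\emph{Upper bound.} Let $y=(x_2,\dots,x_N)$ and
$A=\int_{(0,x_2)}|p_y|^\bt d\nu_N$. The law of $y$ has density $AD(y)/Z_N$,
so Eq.~(\ref{one}) gives
\[
\EE\Big[\frac1A\int\frac{|p_y(t)|^\bt}{1+t}\,d\nu_N\Big]\le\EE S(1)\le C .
\]
Also $A\le|p_y(0)|^\bt\nu_N((0,x_2))$ and $|1-t/x_1|\le(1+1/x_1)(1+t)$.
Therefore
\[
Y_N=\int|B_N(t)|^\bt(1+t)^{-\bt-1}d\nu_N
\]
is tight. Choose configurations as above.

Let $F$ be a competitor for $\Lambda$ with finite integral. After a dilation
which changes the integral arbitrarily little, $F(u^2)$ has exponential type
less than $\tau$. It has a finite logarithmic integral on the real axis,
because $\int_1^\infty|F(u^2)|^\bt u^{-2}du<\infty$. The Cartwright--Levinson
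theorem \cite{Koosis} says that an even function of type $\tau'$ with this
property has $(2\tau'/\pi+o(1))r$ zeros in $|u|\le r$. So
$F=\prod_j(1-z/\zeta_j)$ has $(\tau'/\pi+o(1))\sqrt R$ zeros in $|z|\le R$,
with $0\le\tau'<\tau$. Replace each $\zeta_j$ by $|\zeta_j|$. This keeps the
count and does not increase $|F|$ on $(0,\infty)$.

For large $R\notin\{x_j\}$ set
\[
H_{N,R}(t)=\prod_{\zeta_j\le R}(1-t/\zeta_j)\prod_{x_j^{(N)}>R}(1-t/x_j^{(N)}).
\]
For large $N$ this has degree less than $N$, and it tends locally uniformly
to the analogous product $H_R$ formed with $x$. Put $\delta=(\tau-\tau')/\pi$
and
\[
V(u)=-\delta\int_0^1\ln|1-u/w^2|\,dw,\qquad u>0 .
\]
The function $V$ is continuous. It is negative on $(0,1]$ because
$\int_0^\infty\ln|1-u/w^2|\,dw=0$. It decreases on $[1,\infty)$, and
$V(u)\le-c\ln u$ for $u\ge2$. Fix $\epsilon>0$ with
$\tau'<(1-\epsilon)\tau$. We estimate in three ranges, for large $R$.

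If $t\le\epsilon R$, then $|H_R(t)|\le|F(t)|$. Indeed
\[
\ln\Big|\frac{H_R(t)}{F(t)}\Big|\le-t\sum_{x_j>R}\frac1{x_j}
+\frac t{1-\epsilon}\sum_{\zeta_j>R}\frac1{\zeta_j}
=-\frac t{\pi\sqrt R}\Big(\tau-\frac{\tau'}{1-\epsilon}+o(1)\Big).
\]

If $\epsilon R\le t\le2R$, then uniformly
$\ln|H_R(t)|\le\sqrt R\,(V(t/R)+o(1))\le-c\sqrt R$. To see this, divide the
zeros of $H_R$ by $R$ and give each the mass $R^{-1/2}$. These measures tend
to the image of $(\tau/\pi-\delta1_{w<1})dw$ under $w\mapsto w^2$. Their
distribution functions are at most $C\sqrt u$, which controls the ends $0$
and $\infty$. The bound follows on truncating the logarithm from below.

If $t\ge2R$, the ratio $H_{N,R}/B_N$ involves only zeros $u\le R$. For these
$\ln|1-t/u|=\ln(t/R)+\ln(R/u)+\ln(1-u/t)$. The same convergence of measures
gives, for $N$ large depending on $R$,
\[
\ln|H_{N,R}(t)/B_N(t)|=\sqrt R\,\big(V(t/R)+o(1)\ln(t/R)\big)\le-c\sqrt R\,\ln(t/R),
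\]
uniformly in $t\ge2R$. Since $Y_N$ is bounded, the integral of
$|H_{N,R}|^\bt d\nu_N$ over this range tends to zero when $N\to\infty$ and
then $R\to\infty$.

Adding the three ranges gives
$\limsup\lambda_N/U(s_N)\le\int|F|^\bt d\nu$ along the chosen subsequence.
Hence $\limsup\lambda_N/U(s_N)\le\Lambda$ along the whole sequence.

\emph{Lower bound.} Let $P_N$ attain $\lambda_N$. Put $F_N(z)=P_N(s_Nz)$ and
$a_j=F_N(x_j)\ell_j(0)$. By Eq.~(\ref{key}),
$\EE\sum_j|a_j|^\bt\le\rho_N(0)\lambda_N$, which we now know to be bounded.
Since $\sum_ja_j=1$, Lagrange's formula reads
\[
F_N(z)=B_N(z)+\sum_ja_j\frac z{x_j}\prod_{i\ne j}(1-z/x_i).
\]
Thus $|F_N(z)|\le(1+|z|Y_N)B_N(-|z|)$, where now
$Y_N=\max_j|a_j|\sum_j1/x_j$. This sequence is tight. Choosing
configurations as above, we see that $(F_N)$ is a normal family and that
each limit $F$ satisfies
\[
|F(z)|\le(1+C|z|)\prod_j(1+|z|/x_j)=e^{(\tau+o(1))\sqrt{|z|}}.
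\]
So $F$ competes for $\Lambda$. Along a subsequence converging to $F$ we have
$\Lambda\le\int|F|^\bt d\nu\le\liminf\lambda_N/U(s_N)$. This proves the
first limit. It also shows that every such $F$ attains $\Lambda$, so
$\Lambda>0$. For $\bt>1$ the minimiser is unique by strict convexity.
\end{proof}

As a check, $\rho_N(0)\lambda_N=1$ when $\bt=2$. For $\alpha=-1/2$ the
minimiser is then $\sin\sqrt z/\sqrt z$, and the two limits are $\pi/2$ and
$2/\pi$. At $\bt=2$ the convergence of the extremal polynomials is contained
in \cite{ELW}. For other exponents, limits of this kind were obtained by
Levin and Lubinsky \cite{LL} for regular measures on the circle.

\head{Failure of the Moment Criterion When $\bt\ne2$}
Density in $L^\bt(\mu)$ implies density for all smaller exponents. Each
$\mu$ therefore has a critical exponent in $[0,\infty]$, studied for
exponents at least $1$ by Berg and Christensen \cite{BC}. By
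Theorem~\ref{T1} it is a critical inverse temperature of the gas. The next
example, which uses the familiar device of interpolating on a sparse set
\cite{BS}, places the transition anywhere.

\begin{theorem}\label{T5}
Let $\alpha>-1$, $0<q<1$ and $\bt_c>0$, and put
\[
\mu=t^\alpha e^{-t}dt+\sum_{n\ge1}q^{\bt_cn^2/2}\,\delta_{q^{-n}}.
\]
For $\bt<\bt_c$ the lowest levels tend to $0$, and after rescaling they tend
to $X$. For $\bt\ge\bt_c$ they converge without rescaling, and no rescaling
makes them tend to $X$.
\end{theorem}

\begin{proof}
By Theorems~\ref{T1}--\ref{T3} it suffices to decide density. Let
$\Pi_m(t)=\prod_{n=1}^m(1-q^nt)$, so that $1\le|\Pi_m(\ii)|\le C$.

Let $\bt<\bt_c$. Given $\epsilon>0$, Lemma~\ref{L1} provides a polynomial
$R$ with $R(\ii)=1$ and $\int|R|^\bt t^\alpha e^{-t/2}dt<\epsilon$. We have
$|\Pi_m(t)|^\bt\le Ce^{t/2}$ for $t>0$, uniformly in $m$. Also
$\Pi_m(q^{-n})=0$ for $n\le m$, and $|\Pi_m(q^{-n})|\le q^{-n^2/2}$ for
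$n>m$. Hence
\[
\int|R\,\Pi_m|^\bt d\mu\le C\epsilon+\sum_{n>m}q^{(\bt_c-\bt)n^2/2}|R(q^{-n})|^\bt .
\]
The sum tends to zero as $m\to\infty$. So (B$_0$) fails, and the polynomials
are dense.

Let $\bt\ge\bt_c$. For $n\le m$ we have
$|\Pi_m'(q^{-n})|\ge c\,q^{n-n(n-1)/2}$, with $c=\prod_{j\ge1}(1-q^j)^2$.
Interpolating $P$ at $q^{-1},\dots,q^{-m}$, where $m>\deg P$, gives
\[
|P(\ii)|\le C\sum_nq^{n(n-1)/2}|P(q^{-n})|\le C\sup_nq^{n^2/2-n}|P(q^{-n})| .
\]
This implies (B$_1$), so the polynomials are not dense.
\end{proof}

If $2<\bt_c\le\bt$, the moment problem is determinate and yet the gas is
weakly confined. If $\bt<\bt_c\le2$, it is indeterminate and yet the gas has
the Laguerre statistics. In particular the moment criterion fails for both
the orthogonal and the symplectic ensembles.

\head{Conclusion}
For a fixed weight with finite moments and non-discrete support, confinement
at inverse temperature $\bt$ is decided by polynomial approximation in
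$L^\bt$. The moment problem appears at $\bt=2$ because it is the Hilbert
space case of that problem. Under (H), density and regular variation at the
origin describe the whole domain of attraction of the Laguerre hard edge,
and the $q$-Laguerre ensemble lies outside it at every temperature.

Two questions are not settled here. On the whole line Theorem~\ref{T1}(a)
gives limit points, but the monotonicity in $N$ is lost, and we have not
shown that the limit is unique when $\bt\ne2$. We have also not computed the
large gap asymptotics of the limits in Theorem~\ref{T2}.

\end{document}
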